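# AN EXACT FINITENESS CONDITION AND NEARLY SHARP STEP BOUNDS FOR THE IMPLICIT SPACE COVERING METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the following problem.

(P) *Given a convex set $C\subset\mathbb R^n$ ($n\ge2$) with interior points, and a set $D\subset\mathbb R^n$, find a point common to both.*

Tuy's Algorithm A [8] maintains a polytope and selects one of its vertices by means of a function called a separator. It searches for $D$ on the halfline from a fixed interior point of $C$ through that vertex. After a failure it cuts the polytope by a supporting hyperplane of $C$. The main theorem of [8] says that the algorithm stops if $C$ is strictly convex and $D$ is robust and meets $\operatorname{int}C$. It gives no bound on the number of steps, and the best choice of separator is left open.

We improve this theorem in two ways, without changing the algorithm or the assumptions on what can be computed.

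First, we find the exact substitute for strict convexity. Tuy's conclusion holds, for all the sets $D$, separators and initial polytopes that he admits, if and only if the points of $\partial C$ lying on no boundary segment are dense in $\partial C$ (Theorem 1).

Second, we bound the number of steps. Suppose that a bundle of halflines of angular radius $r$ meets $C\cap D$, and let $\delta$ measure the rotundity of $C$ there, in the sense of condition (VI) below. Fix the dimension and the size of the initial polytope relative to a ball inside $C$. The known packing argument for outer approximation gives a bound of order $\delta^{-(n-1)/2}$, and we show that each of the five separators in [8] can need that many steps. We construct a separator for which, apart from at most one step per initial vertex, the count is also
$$O\big(r^{1-n}L^n\log(L/r)\big),\qquad L=\log_2(2/\delta)$$
(Theorem 2). For separators independent of $D$, order $r^{1-n}L$ is necessary in the worst case. On an example with the $\ell_p$ ball, $p>2$, the count falls from at least order $r^{-p(n-1)/2}$ to $O(r^{1-n}\log^{n+1}(1/r))$.

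These bounds count steps, not arithmetic operations. A direct search over nets of directions, which builds no outer approximation, uses $O(r^{1-n})$ halflines. Theorem 2 brings Algorithm A within logarithmic factors of this optimal order.

## 2. BASIC ASSUMPTIONS

We keep the first three assumptions of [8] throughout.

(I) We know a point $w\in(\operatorname{int}C)\setminus D$.

(II) $C\cap D$ is bounded, and a fixed routine returns a supporting hyperplane at any boundary point of $C$.

(III) For each $z$ we can find a point of $\Gamma(z)\cap D$ or learn that there is none. Here $\Gamma(z)$ is the part of $C$ on the halfline from $w$ through $z$, and $\Gamma(w)=\{w\}$.

After a translation and a scaling, $w=0$ and $C$ contains the closed unit ball $B$. The polar set $C^\circ$ then lies in $B$. Put
$$\gamma(x)=\max_{q\in C^\circ}\langle q,x\rangle,\qquad \varphi=\gamma-1,$$
so that $\operatorname{cl}C=\{\gamma\le1\}$ and $\partial C=\{\gamma=1\}$. If $\gamma(x)>0$, let $u(x)=x/\gamma(x)$. Let $a(x)\in C^\circ$ be the normal returned at $u(x)$, scaled so that $\langle a(x),x\rangle=\gamma(x)$.

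The remaining assumptions of [8] are (IV), that $\partial C$ contains no segment, and (V), that $D$ is *robust*, meaning $D\subset\operatorname{cl}(\operatorname{int}D)$. Call a point of $\partial C$ *rotund* if it belongs to no nondegenerate closed segment in $\partial C$. We shall replace (IV) by:

(IV\*) The rotund points are dense in $\partial C$.

For example, the body of $3\times3$ correlation matrices has exactly six maximal boundary segments. It satisfies (IV\*) but not (IV).

The *shadow* of $D$ is
$$\Sigma=\{u\in\partial C:\Gamma(u)\cap D\ne\emptyset\}.$$
For $0<\delta<1$, two points $u,u'\in\partial C$ are *$\delta$-linked* if some $q\in C^\circ$ satisfies $\langle q,u\rangle\ge1-\delta$ and $\langle q,u'\rangle\ge1-\delta$. A point of $\partial C$ is *$\delta$-deep* if every point reached from it by at most two $\delta$-links lies in $\Sigma$. Our step bound uses the following condition, with $0<r,\delta\le\frac12$.

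(VI) There is a unit vector $e$ such that $u(\theta)$ is defined and $\delta$-deep for all unit vectors $\theta$ with $|\theta-e|\le r$.

We shall see that (VI) holds for some $r,\delta$ under the hypotheses of Tuy's theorem. Calling $x/|x|$ the direction of $x$, we have the following sufficient condition:

(\*) Every unit vector within $3r$ of $e$ is the direction of a point of $\Sigma$, and $\delta$-linked points have directions at most $r$ apart.

Since $|u|\ge1$ on $\partial C$, the directions of $u,u'\in\partial C$ are at most $|u-u'|$ apart. To estimate this distance, suppose $C=\{f\le0\}\subset RB$, where $f:\mathbb R^n\to\mathbb R$ is convex and is $\Lambda$-Lipschitz on $C$. The midpoint $x$ of two $\delta$-linked points has $1-\delta\le\gamma(x)\le1$, so $|u(x)-x|\le R\delta$. Hence
$$-f\Big(\frac{u+u'}2\Big)\le\Lambda R\delta. \tag{1}$$
Any modulus of convexity of $f$ therefore bounds $|u-u'|$.

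## 3. THE METHOD AND ITS SEPARATORS

Following [8], a *separator* is a function $\rho\ge0$ on $\mathbb R^n$ with two properties (nonnegativity is tacit there).

1. $\rho$ vanishes on $C$, and $\rho(x^j)\to0$ whenever $x^j\to x\in\partial C$ with $x^j\notin C$ and $\Gamma(x^j)\cap D=\emptyset$.
2. If $(x^j)$ is bounded and $\rho(x^j)\to0$, then $d(x^j,C)\to0$.

Let $\widetilde D=\bigcup_{t\ge1}tD$. A polytope $S_1$ is *admissible* if it contains $C\cap\widetilde D$ and has no vertex on $\partial C$. Being closed, it then contains $\Sigma$. Fix $R\ge1$ with $S_1\subset RB$. Unless stated otherwise, $c$ denotes positive constants depending only on $n$ and $R$. We write $V_k$ for the vertex set of $S_k$.

**Algorithm A** [8]. Choose a separator $\rho$ and an admissible $S_1$.

*Step $k=1,2,\dots$* Take $z^k\in V_k$ maximizing $\rho$. If $\Gamma(z^k)$ meets $D$, stop. Otherwise *cut at $z^k$*, that is, put
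$$l_k(x)=\langle a(z^k),x\rangle-1,\qquad S_{k+1}=S_k\cap\{l_k\le0\}.$$
(If $\gamma(z^k)=0$, leave the polytope unchanged.)

These are the cuts of Veinott [11]. They satisfy $l_k\le\varphi$ everywhere, with equality at $z^k$. By a *sequence of cuts* we mean the same construction with arbitrary $z^k\in V_k$ and no stopping test.

The first lemma is the known packing argument of Dudley [4] and Kamenev [6, Chapter 8].

**LEMMA 1.** *Let $0<\varepsilon\le1$. In any sequence of cuts, at most $c\,\varepsilon^{-(n-1)/2}$ indices satisfy $\gamma(z^k)\ge1+\varepsilon$.*

*Proof.* For such indices put $u^k=u(z^k)$ and $\nu^k=a(z^k)/|a(z^k)|$. If $j<k$, then $\langle a(z^j),u^k\rangle\le1/(1+\varepsilon)$. Thus $\langle\nu^j,u^j-u^k\rangle\ge\varepsilon/2$, while $\langle\nu^k,u^k-u^j\rangle\ge0$. It follows that
$$|(u^k+\nu^k)-(u^j+\nu^j)|^2\ge4\langle u^k-u^j,\nu^k-\nu^j\rangle\ge2\varepsilon.$$
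Move each $u^k+\nu^k$ in the direction $\nu^k$ until it reaches the sphere of radius $R+1$. The nearest point map of $\operatorname{cl}C+B$ sends it back and is nonexpansive. We obtain points of that sphere which are mutually at least $\sqrt{2\varepsilon}$ apart, and the bound follows. ∎

The next lemma allows us to construct separators by prescribing vertices.

**LEMMA 2.** *Consider a finite or infinite sequence of cuts with $\gamma(z^k)>1$ for all $k$ and $\bigcap S_k\subset\operatorname{cl}C$. There is a function $\rho$, which is a separator for every $D$, such that each $z^k$ is the unique maximizer of $\rho$ on $V_k$.*

*Proof.* The $z^k$ are distinct, since each is removed by its own cut. The numbers $\varepsilon_k=\max_{S_k}\varphi$ are nonincreasing. If the sequence is infinite, they tend to $0$ by compactness. Put $\rho(z^k)=\varepsilon_k+1/k$, and $\rho=\max\{\varphi,0\}$ elsewhere.

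A vertex of $S_k$ other than $z^k$ either is some $z^j$ with $j>k$ or has $\rho\le\varepsilon_k$. So $z^k$ is the unique maximizer. A sequence converging to a point of $\partial C$ takes each value $z^k$ only finitely often, which gives property 1. Property 2 follows from $d(x,C)\le|x|\max\{\varphi(x),0\}\le|x|\rho(x)$. ∎

## 4. CONVERGENCE

To each $u\in S_1\cap\partial C$ and $\eta>0$ we attach a *target* $y(u,\eta)$. Fix a vertex $z$ of $S_1$ maximizing $\langle a(u),\cdot\rangle$. Then $\gamma(z)\ge\langle a(u),z\rangle\ge1$, so $\gamma(z)>1$ by admissibility. If $\gamma(z)\le1+\eta$, the target is $z$. Otherwise it is the point of $[u,z]$ where $\gamma=1+\eta$. In both cases the target $y$ satisfies
$$y\in S_1,\qquad\langle a(u),y\rangle\ge1,\qquad1<\gamma(y)\le1+\eta. \tag{2}$$

**LEMMA 3.** *Let $u$ be $\delta$-deep and $0<\eta\le\delta/2$. If a cut satisfies $l_k(y(u,\eta))\ge-\eta$, then $\Gamma(z^k)$ meets $D$.*

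*Proof.* Write $y=y(u,\eta)$. By (2), both $\langle a(u),u(y)\rangle$ and $\langle a(z^k),u(y)\rangle$ are at least $(1-\eta)/(1+\eta)\ge1-\delta$. So $u(y)$ is $\delta$-linked to both $u$ and $u(z^k)$, whence $u(z^k)\in\Sigma$. ∎

**LEMMA 4.** *Let $\bar u$ be rotund and interior to $\Sigma$ relative to $\partial C$. For some $\delta>0$, all points of $\partial C$ near $\bar u$ are $\delta$-deep. In particular, (VI) holds for some $r,\delta$.*

*Proof.* Suppose $u_j\to\bar u$ and $u_j'$ is $\delta_j$-linked to $u_j$ through $q_j\in C^\circ$, where $\delta_j\to0$. We claim that $u_j'\to\bar u$.

Otherwise $|u_j'-u_j|\ge\lambda>0$ along a subsequence. Let $x_j\in[u_j,u_j']$ be at distance $\lambda$ from $u_j$. A cluster point $(x,q)$ of $(x_j,q_j)$ satisfies $x\in\operatorname{cl}C$, $|x-\bar u|=\lambda$ and $\langle q,x\rangle=\langle q,\bar u\rangle=1$. Then $[\bar u,x]\subset\partial C$, a contradiction.

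If the lemma failed, there would be points $u_j\to\bar u$ joined by two $(1/j)$-links to points $u_j''\notin\Sigma$. Applying the claim twice gives $u_j''\to\bar u$, which is impossible. ∎

We can now characterize the convex sets for which the method is always finite.

**THEOREM 1.** *Assume (I)–(III).*

*(a) If some rotund point is interior to $\Sigma$ relative to $\partial C$, then Algorithm A stops, for every separator and every admissible $S_1$. This is the case whenever $C$ satisfies (IV\*) and $D$ is robust and meets $\operatorname{int}C$.*

*(b) If $C$ does not satisfy (IV\*), there are a closed ball $D\subset(\operatorname{int}C)\setminus\{w\}$, an admissible $S_1$ and a separator for which Algorithm A never stops.*

*Proof.* (a) This part is a local form of Tuy's argument. Suppose the run is infinite. By Lemma 1, every cluster point of those $z^k$ which are outside $C$ lies on $\partial C$. Hence $\rho(z^k)\to0$. Property 2, applied to the vertex of $S_k$ farthest from $C$, gives $\bigcap S_k\subset\operatorname{cl}C$.

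By Lemma 4 there is a $\delta$-deep point $u$. Its target $y(u,\delta/2)$ lies in $S_1\setminus\operatorname{cl}C$, so it violates some cut $l_k$. By Lemma 3 the algorithm should have stopped at Step $k$.

For the last assertion, note that $C\cap D$ contains an open ball. Since $C\cap\widetilde D\subset S_1$ is bounded, $\gamma>0$ on this ball. Its image under $u(\cdot)$ is a relatively open subset of $\partial C$ contained in $\Sigma$. By (IV\*) it contains a rotund point.

(b) Let $E_\lambda$ be the set of endpoints of segments of length $\lambda$ in $\partial C$. It is closed. By hypothesis, the sets $E_{1/j}$ cover a nonempty relatively open part of $\partial C$. By Baire's theorem, some $E_\lambda$ contains a nonempty relatively open set $U$. We may take $\operatorname{diam}U<\lambda$.

Pick $u_0\in U$. Choose linearly independent $t_1,\dots,t_n$ so close to $2u_0$ that their convex hull misses $\operatorname{cl}C$ and is mapped into $U$ by $u(\cdot)$. Let $K$ be the cone they generate, and put $S_1=\operatorname{conv}\{0,t_1,\dots,t_n\}$. Then
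$$K\cap\partial C\subset U,\qquad K\cap\operatorname{cl}C\subset S_1.$$
So $S_1$ is admissible for every $D\subset K$.

The set $S_k\cap\partial K$ is a union of faces of $S_k$, so $\gamma$ attains its maximum over it at a vertex of $S_k$. Cut at such a vertex for as long as this maximum exceeds $1$. Put $S_\infty=\bigcap S_k$. Lemma 1 gives $S_\infty\cap\partial K\subset\operatorname{cl}C$. We show that in fact
$$S_\infty\subset\operatorname{cl}C. \tag{3}$$

Let $x\in\partial C\cap\operatorname{int}K$ be a point where $\gamma$ is differentiable, and put $q=\nabla\gamma(x)$. Take a segment $[x,x'']\subset\partial C$ of length $\lambda$. Since $x''\notin U$, we have $x''\notin K$. So the segment crosses $\partial K$ at a point $x'$ other than its endpoints.

Any element of $C^\circ$ with value $1$ at $x'$ has value $1$ at $x$, and therefore equals $q$. For $t>1$ close to $1$, the point $tx'$ lies in $(S_1\cap\partial K)\setminus\operatorname{cl}C$. Hence the normal of some cut has value greater than $1/t$ at $x'$. As $t\downarrow1$, these normals tend to $q$, by compactness of $C^\circ$. Thus $\langle q,\cdot\rangle\le1$ on $S_\infty$.

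Any $y\in S_\infty$ is a limit of points $y_j\in\operatorname{int}K$ at which $\gamma$ is differentiable. Applying the above to $x=u(y_j)$ gives $\gamma(y)=\lim\langle\nabla\gamma(y_j),y\rangle\le1$. This proves (3).

By Lemma 2, our cuts are those of Algorithm A for some separator. If they are infinite in number, all tested halflines lie in $\partial K$. Otherwise the last polytope lies in $\operatorname{cl}C$ and never changes again, so only finitely many further halflines can be tested. In either case some closed ball $D\subset\operatorname{int}K\cap\operatorname{int}C$ misses all of them. ∎

*Remark 1.* The first assertion of (a) does not require $D$ to have interior points. It can apply, for instance, to a hypersurface. Part (b) uses the freedom, granted in [8], to start from a polytope that does not contain all of $C$.

## 5. THE NUMBER OF STEPS

By Lemma 3 it is enough to bring a cut close to one suitable target. There is no need to approximate all of $C$ to the same accuracy. The difficulty is that cuts may be made only at vertices. We overcome it by a recursion over faces.

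Fix $0<\eta\le\frac12$ and $b\in C^\circ$, and let $H=\{x:\langle b,x\rangle\ge1+\eta\}$. Then $\varphi\ge\eta$ on $H$. For a cut $l$ put $s_l=2\varphi-l$. Since $l\le\varphi$,
$$\max\{\eta,|l|\}\le s_l\le3R\quad\text{on }S_1\cap H. \tag{4}$$

**Procedure B$(F,y,\tau)$.** The input is a face $F$ of the current polytope (possibly the whole polytope), a point $y\in X:=F\cap H$, and a number $0<\tau\le\eta$. The sets $F$ and $X$ stay fixed during the call.

1. Let $m$ be the dimension of the linear span of $X$. Choose $x_1,\dots,x_m\in X$ maximizing $\operatorname{vol}(x_1,\dots,x_m)$, the volume of the parallelotope they span. Cut at a vertex of $F$ lying in $H$, and call the cut $l$.

2. If $l(y)\ge-\tau$, return $l$. Otherwise let $v$ be the vertex at which $l$ was made, and put $\beta=m-\sum_i l(x_i)/s_l(x_i)$. Let $x$ be the weighted mean of $y,x_1,\dots,x_m,v$ with the respective weights
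$$\frac m{|l(y)|},\quad\frac1{s_l(x_1)},\ \dots,\ \frac1{s_l(x_m)},\quad\frac\beta{\varphi(v)}. \tag{5}$$

3. If $x$ violates a cut made since this call began, let $l'$ be such a cut. Otherwise let $l'$ be the cut returned by B$(F',x,\tau')$. Here $\tau'=\tau/(600n^3)$, and $F'$ is the intersection of $F$, the current polytope and $\{l=0\}$.

4. Let $v^*$ be the vertex at which the later of the cuts $l,l'$ was made. Write
$$\frac{v^*}{s_{l'}(v^*)}=\sum_i\lambda_i\frac{x_i}{s_{l'}(x_i)}. \tag{6}$$
If some $|\lambda_i|\ge2$, replace one such $x_i$ by $v^*$. Replace $l$ by $l'$ and go to 2.

**LEMMA 5.** *Procedure B is well defined. All its cuts, including those of nested calls, are made at points of $X$. It returns one of them, and that cut satisfies $l(y)\ge-\tau$. For $\tau=\eta$ it makes at most $c\log^n(1/\eta)$ cuts.*

*Proof.* We use induction on $\dim F$. Since $F$ meets the halfspace $H$, it has a vertex there. If $\dim F=0$, the first cut has $l(y)=\varphi(y)>0$ and is returned.

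Consider a pass through instructions 2–4. By (4), $0\le\beta\le2m$. So the weights (5) are nonnegative, their sum $W$ is at most $4n/\tau$, and $x\in X$. Since $l(v)=\varphi(v)$, the choice of $\beta$ gives $l(x)=0$.

If $x$ violates no cut of this call, then $x\in F'$. The set $F'$ is a face of the current polytope. Its dimension is less than that of $F$, because $l(v)>0>l(y)$. The nested call is therefore legitimate, and by induction its cuts are made in $X$. In both cases of instruction 3, $l'$ is a cut of this call other than $l$, and $l'(x)\ge-\tau'$.

Whenever the test in instruction 2 fails, define
$$\Phi=\log\operatorname{vol}(x_1,\dots,x_m)-\sum_i\log s_l(x_i)-m\log|l(y)|.$$
The volume never exceeds its initial value, and the numbers $s_l(x_i)$ and $|l(y)|$ lie in $[\tau,3R]$. Hence $\Phi$ never exceeds its initial value by more than $2n\log(3R/\tau)$. We claim that a pass after which the test fails again raises $\Phi$ by at least $1/(150n^2)$.

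The function $h=l'-l$ is linear, because the constant terms cancel. Put
$$t_0=\frac{h(y)}{|l(y)|},\qquad t_i=\frac{h(x_i)}{s_l(x_i)}\quad(1\le i\le m).$$
Then $|l'(y)|=(1-t_0)|l(y)|$ and $s_{l'}(x_i)=(1-t_i)s_l(x_i)$, and $t_0,\dots,t_m<1$. We have $h(x)\ge-\tau'$ and $h(v)=l'(v)-\varphi(v)\le0$. By (5),
$$mt_0+\sum_{i=1}^m t_i\ge-W\tau'\ge-\frac1{150n^2}.$$
Let $\omega(t)=-t-\log(1-t)\ge0$. Replacing $l$ by $l'$, with the $x_i$ unchanged, thus changes $\Phi$ by at least
$$\sum_{i=1}^m\omega(t_i)-\frac1{150n^2}. \tag{7}$$
If an exchange takes place in instruction 4, it adds $\log|\lambda_i|\ge\log2$, and the claim holds.

Suppose there is no exchange. At $v^*$ the later cut has value $\varphi(v^*)$, and the earlier one has a value $-\zeta\le0$. Hence
$$|h(v^*)|=\varphi(v^*)+\zeta,\qquad s_{l'}(v^*)\le2\varphi(v^*)+\zeta.$$
Applying $h$ to (6) gives
$$\frac12\le2\sum_{i=1}^m\frac{|t_i|}{1-t_i}.$$
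So some $i\ge1$ has $|t_i|\ge1/(4n+1)\ge1/(5n)$. The function $\omega$ increases with $|t|$ on each side of $0$, and $\omega(t)\ge t^2/3$ for $|t|\le1/5$. Therefore $\omega(t_i)\ge1/(75n^2)$, and (7) proves the claim.

A call consequently makes at most $1+300n^3\log(3R/\tau)$ passes. It makes one cut itself and at most one nested call per pass. The nesting has depth at most $n$. Starting from $\tau=\eta$, all tolerances are at least $\eta(600n^3)^{-n}$, and the bound follows. ∎

*Remark 2.* On an edge, Procedure B is Newton's method for a convex function, whose logarithmic analysis goes back to Radzik [7]. The potential $\Phi$ borrows from those of Karmarkar [5] and Vaidya [10]. The exchange in instruction 4 is the one used for barycentric spanners in [3].

We now prescribe a sequence of cuts which depends on none of $D,r,\delta$. For $i\ge0$, fix a set $N_i$ of at most $c\,2^{i(n-1)}$ unit vectors such that every unit vector is within $2^{-i}$ of one of them. Put $\eta_j=2^{-2^j}$ for $j\ge0$.

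**Rule C.** First go through the vertices of $S_1$ outside $\operatorname{cl}C$, and cut at each one that has not yet been removed. Then perform stages $\mu=0,1,2,\dots$, each in two parts.

1. Cut $(\mu+1)2^\mu$ times at a vertex of largest $\gamma$, breaking off if no vertex has $\gamma>1$. Call these cuts *greedy*.

2. Go through all pairs $i,j\ge0$ with $(n-1)i+nj=\mu$, and all $\theta\in N_i$ for which $u(\theta)$ is defined and lies in $S_1$. If $y=y(u(\theta),\eta_j)$ belongs to the current polytope $S$, run B$(S,y,\eta_j)$ with $\eta=\eta_j$ and $b=a(y)$.

A target which still belongs to $S$ is not a vertex of $S_1$. It therefore has $\gamma(y)=1+\eta_j$ and lies in $H$, as Procedure B requires.

All cuts of the rule are made outside $\operatorname{cl}C$. Lemma 1, applied to the greedy cuts, gives $\bigcap S_k\subset\operatorname{cl}C$. Let $\rho^*$ be the separator supplied by Lemma 2. To run Algorithm A with $\rho^*$, one simply follows the rule. This needs values of $\gamma$ and $a(\cdot)$ and computations with polytopes, but no extra use of (III).

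**THEOREM 2.** *Assume (I)–(III), with $w=0$, $B\subset C$, and an admissible $S_1\subset RB$. If (VI) holds and $L=\log_2(2/\delta)$, then Algorithm A with the separator $\rho^*$ finds a point of $C\cap D$ in at most*
$$|V_1|+c\,\min\Big\{\delta^{-(n-1)/2},\ \ r^{1-n}L^n\log\frac Lr\Big\} \tag{8}$$
*steps, where $c$ depends only on $n$ and $R$. The separator does not depend on $D$, $r$ or $\delta$.*

*Proof.* Stage $\mu$ involves at most $\mu+1$ pairs $(i,j)$. By Lemma 5, each pair costs at most $c\,2^{i(n-1)}2^{nj}=c\,2^\mu$ cuts. So the number of cuts up to the end of stage $\mu$ is at most
$$|V_1|+c(\mu+1)2^\mu. \tag{9}$$

Take the least $i$ with $2^{-i}\le r$ and the least $j$ with $2^j\ge L$. Then $\eta_j\le\delta/2$, and $u(\theta)$ is $\delta$-deep for some $\theta\in N_i$. The target $y=y(u(\theta),\eta_j)$ is examined in stage $\mu=(n-1)i+nj$. Either it already violates a cut, or Procedure B produces a cut with $l(y)\ge-\eta_j$. By Lemma 3 the algorithm stops no later than at the vertex of that cut. Since $2^\mu\le c\,r^{1-n}L^n$ and $\mu+1\le c\log(L/r)$, formula (9) gives the second bound.

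For the first bound take $y=y(u(e),\delta/2)$. If $y\in V_1$, it is removed before stage $0$. Otherwise every greedy cut made while $y$ survives has $\gamma(z^k)\ge1+\delta/2$. So $y$ is removed by the end of the first stage in which $(\mu+1)2^\mu$ exceeds the bound of Lemma 1 for $\varepsilon=\delta/2$. Lemma 3 and (9) finish the proof. ∎

## 6. LOWER BOUNDS

For $C=\{f\le0\}$ and $D=\{g\ge0\}$, the five separators proposed in [8] are given outside $C$ by
$$d(x,C),\qquad|x-u(x)|,\qquad f,\qquad t\max\{g,0\}+f,\qquad\max\{g,f\}, \tag{10}$$
where $t\ge0$ is fixed. None of them satisfies (8).

**PROPOSITION 1.** *Fix $p>2$. Let $f(x)=\sum|x_i|^p-1$, $g(x)=x_1-1+\sigma^p$ and $S_1=[-1,1]^n$. As $\sigma\downarrow0$, Algorithm A takes $O(\sigma^{1-n}\log^{n+1}(1/\sigma))$ steps with $\rho^*$. With each separator in (10) it takes at least $c\,\sigma^{-p(n-1)/2}$ steps. The constants depend on $n,p,t$.*

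*Proof.* Let $e$ be the first coordinate vector. If $\theta$ is a unit vector with $|\theta-e|\le\sigma/2$, then $u=u(\theta)$ has $\sum_{i\ge2}|u_i|^p\le\sigma^p$. So $u_1\ge1-\sigma^p$ and $u\in\Sigma$. Clarkson's inequality gives $-f((u+u')/2)\ge c|u-u'|^p$ for $u,u'\in\partial C$. By (1), condition (\*) holds with $r=\sigma/6$ and $\delta=c\,\sigma^p$. Theorem 2 gives the first assertion.

On $S_1\setminus C$ we have $g\le\sigma^p$. Each function in (10) therefore lies there between positive multiples of $\varphi$ and of $\varphi+\sigma^p$. Suppose the algorithm stops at Step $k$. The first coordinate of $u(z^k)$ is at least $1-\sigma^p$, and that of $z^k$ is at most $1$. Hence $\rho(z^k)=O(\sigma^p)$, and so $S_k\subset(1+\varepsilon)C$ with $\varepsilon=O(\sigma^p)$.

The polytope $S_k$ is defined by $2n+k-1$ inequalities $\langle q,x\rangle\le1$ with $q\in C^\circ$. Every $u\in\partial C$ must satisfy $\langle q,u\rangle\ge1-\varepsilon$ for one of them. The function $f$ is strongly convex on the region where all $x_i\ge1/(2n)$. By (1), the part of $\partial C$ in this region is covered by $2n+k-1$ sets of diameter $O(\sqrt\varepsilon)$. This part has positive surface area, so $2n+k-1\ge c\,\varepsilon^{-(n-1)/2}$. ∎

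Next we show that the logarithm of $1/\delta$ cannot be removed from (8).

**PROPOSITION 2.** *Let $0<\sigma\le1/5$, and let $J\ge\log(1/\sigma)$ be an integer. There are a strictly convex $C$, a polytope $S_1$ independent of $J$ with $R=4$, and a number $\delta$ with $\log(1/\delta)=O(J)$, having the following property. For every sequence of cuts chosen independently of $D$, some ball $D$ satisfies (VI) with $r=\sigma/8$ and is missed by the first $c\,r^{1-n}J$ halflines.*

*Proof.* We construct $C$ with $\frac12B\subset C\subset S_1\subset2B$. Scaling by $2$ then gives $R=4$.

Let $e_1,\dots,e_N$ be a maximal set of unit vectors mutually at least $5\sigma$ apart. Then $N\ge c\,\sigma^{1-n}$ and $\max_i\langle e_i,x\rangle\ge|x|/2$ for all $x$. Put
$$S_1=\{x:\langle e_i,x\rangle\le1\text{ for all }i\},\qquad\Delta_i(t)=\{e_i+\xi:\xi\perp e_i,\ |\xi|\le t\}.$$
Let $p=8J$, $\psi(t)=(\sigma^2/p)(t/\sigma)^p$ and $\kappa=\psi(\sigma/2)/2$.

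Let $A_i$ be the set of linear forms whose restrictions to $e_i+e_i^\perp$ are tangent to the function $e_i+\xi\mapsto1+\psi(|\xi|)$ at a point of $\Delta_i(\sigma)$. Each has the form $\alpha e_i+\zeta$ with $1-\sigma^2\le\alpha\le1$, $\zeta\perp e_i$ and $|\zeta|\le\sigma$. Also $e_i\in A_i$. Define $C=\{\gamma\le1\}$ by
$$\gamma(x)=\max_i\max_{q\in A_i}\langle q,x\rangle+\kappa|x|.$$
Then $\frac12B\subset C\subset\operatorname{int}S_1$.

If $x\in\Delta_i(\sigma)$ and $q\in A_j$ with $j\ne i$, then $|q-x|\ge2\sigma$ and $|q|^2,|x|^2\le1+\sigma^2$. Hence $\langle q,x\rangle<1$. It follows that $\Delta_i(\sigma)\subset S_1$ and that, on this disc,
$$\varphi(e_i+\xi)=\chi(|\xi|),\qquad\chi(t)=\psi(t)+\kappa\sqrt{1+t^2}.$$
For $\sigma/2\le t<\sigma$ we have $\chi(t)/\chi'(t)\le2\psi(t)/\psi'(t)\le\sigma/(4J)$. Therefore:

(†) If $\sigma/2\le|\xi|=t<\sigma$, the unique supporting halfspace at $u(e_i+\xi)$ contains $\Delta_i(t-\sigma/(4J))$.

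Let $K_i$ be the closed cone over $\Delta_i(3\sigma/4)$. These cones meet only at $0$. Put $t_j=3\sigma/4-(j+1)\sigma/(4J)$, so that $t_{J-1}=\sigma/2$.

A cut at a point $z\notin K_i$ removes no $x\in\Delta_i(t_0)$. Indeed, the open segment $(x,z)$ contains a point $x'\in\partial K_i$. It lies on the halfline through some $e_i+\xi$ with $|\xi|=3\sigma/4$. With $a'=a(e_i+\xi)$ we have
$$\langle a(z)-a',z\rangle\ge0\ge\langle a(z)-a',x'\rangle.$$
So $\langle a(z),x\rangle\le\langle a',x\rangle\le1$ by (†).

We claim that, after $j\le J-1$ cuts at vertices in $K_i$, the polytope still contains $\Delta_i(t_j)$. This is true for $j=0$ by what was just shown. While it holds, the disc lies in the boundary of the polytope, so there is no vertex in the interior of the cone over it. By (†), for $j\le J-2$ the next cut in $K_i$ spares $\Delta_i(t_{j+1})$. This proves the claim.

Thus $J$ cuts in $K_i$ must precede any halfline through the interior of the cone over $\Delta_i(\sigma/2)$. For some $i$, this interior is missed during the first $NJ$ steps. It contains the ball $D$ of radius $\sigma/10$ about $e_i/4$. This ball lies in $C$ and is met by every direction within $3r$ of $e_i$.

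Finally, let $u,u'$ be $\delta$-linked, with directions $\theta,\theta'$. Then
$$2-2\delta\le\gamma(u+u')\le2-\kappa\big(|u|+|u'|-|u+u'|\big).$$
We have $(|u|+|u'|)^2-|u+u'|^2=|u||u'||\theta-\theta'|^2$ and $\frac12\le|u|,|u'|\le2$. Hence $|\theta-\theta'|^2\le64\delta/\kappa$. Letting $\delta\to0$ shows that $C$ is strictly convex. Taking $\delta=\kappa\sigma^2/4096$ gives (\*), with $\log(1/\delta)=O(J)$. ∎

The $N$ possible balls in this proof have disjoint shadows. So any method that learns about $D$ only through (III) needs order $r^{1-n}$ tests in the worst case. We have not determined the exact power of the logarithm in (8).

## 7. APPLICATION TO GLOBAL OPTIMIZATION PROBLEMS

Consider the minimization of a convex function $f$ on $\mathbb R^n$ under a nonconvex constraint $g(x)\ge0$. In the two-phase scheme of [8], the global phase must find a feasible point with $f(x)\le\beta$, where $\beta$ lies below the best known value. When $f$ is not strictly convex, Tuy suggests adding a small quadratic term. With $\rho^*$, the smallness of this term costs only logarithmic factors.

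**PROPOSITION 3.** *Let $f$ be convex, and let $f,g$ be $\Lambda$-Lipschitz on $2RB$, with $\Lambda\ge1$. Let $0<\alpha\le\frac12$, and suppose that:*

- *$g(0)<0$, $f\le\beta-\alpha$ on $B$, and $\{f\le\beta\}\subset S_1\subset RB$;*
- *some $x^*$ satisfies $f(x^*)\le\beta-\alpha$ and $g(x^*)\ge\alpha$.*

*Put $C=\{x:f(x)+\alpha|x|^2/(2R^2)\le\beta\}$ and $D=\{g\ge0\}$, and assume (II) and (III). Then Algorithm A with $\rho^*$ finds a point with $f\le\beta$ and $g\ge0$ in*
$$|V_1|+O\big(\alpha^{1-n}\log^{n+1}(1/\alpha)\big)$$
*steps. The implied constant depends only on $n,R,\Lambda$.*

*Proof.* We have $B\subset C\subset\{f<\beta\}\subset\operatorname{int}S_1$, so $S_1$ is admissible. The ball of radius $\alpha/(2\Lambda)$ about $x^*$ lies in $C\cap D$. This gives the first half of (\*), with $e=x^*/|x^*|$ and $r=\alpha/(6\Lambda R)$.

Applying (1) to the perturbed function shows that $\delta$-linked points satisfy $\alpha|u-u'|^2/(8R^2)\le2\Lambda R\delta$. So the second half of (\*) holds with $\delta=\alpha r^2/(16\Lambda R^3)$. Theorem 2 applies with $L=O(\log(1/\alpha))$. ∎

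Here $\delta$ has order $\alpha^3$, so the packing estimate alone would give order $\alpha^{-3(n-1)/2}$.

According to [8], the method with $\rho=f$ originates in the work of Thuong; see [9]. We know of no earlier step bound for Algorithm A with a general set $D$. The closest quantitative results concern the approximation of a whole convex body by cuts at farthest vertices. They are due to Kamenev [6, Chapter 8] and, in vector optimization, to Ararat, Ulus and Umer [2] and Alshahrani [1]. They give Hausdorff error $O(k^{-2/(n-1)})$ after $k$ cuts, which corresponds to the first term of the minimum in (8).

When $\delta$ has order $r^2$, that term is already optimal for (P). The second term gives the improvement for flatter bodies, where approximating all of $C$ to accuracy $\delta$ is much more than (P) requires.
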